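# When Does a Distilled Surrogate Determine Its Rationales? A Fifth-Root Law and the Cost of Masking after the Softmax

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The active distillation machine AID explains a black box through a surrogate with a global rationale (a feature mask) and a local rationale (softmax weights on the features). Its guarantees concern only predictions. We ask whether two surrogates whose logits agree to within $\epsilon$ must give the same explanation. For bounded parameters we obtain sharp answers, with no separation or genericity assumption on the attention matrix. The global rationale is determined exactly. The local rationale is determined only to accuracy $\Theta(\log\log(1/\epsilon)/\log(1/\epsilon))$, in the worst case over the number of features. Indeed, one polynomial black box has $\epsilon$-accurate surrogates that rank the retained features in any prescribed order, using $\epsilon^{-o(1)}$ features in total. The cause is that discarded features stay in the softmax normalizer. If they are removed from it, the accuracy becomes $\Theta(\epsilon^{1/5})$, with the same exponent for every rationale budget of at least three.

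## KEYWORDS

model distillation, identifiability, feature attention, stability of explanations

## 1 INTRODUCTION

A hospital that distills a proprietary model wants to read the result as well as run it. AID [7] is designed for this purpose. Its surrogate weighs the features of a patient by a softmax, masks all but a few of them, and passes the rest to a logistic regression. The mask and the weights are reported as explanations, and the weights are clustered to define patient subtypes. This presumes that a second, equally accurate distillation would report nearly the same weights.

Existing theory does not settle whether that is so.

(1) **Guarantees Stop at Predictions:** The analysis in [7] bounds the disagreement between surrogate and black box. It does not compare the rationales of two good surrogates.

(2) **Exact Identifiability Is Not Enough:** Distillation is approximate, so one needs a modulus of continuity. It must remain valid when rows of the attention matrix nearly coincide, as they do near uniform attention.

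(3) **Masked Features Cannot Be Switched Off:** A feature that is masked, or set to zero, still has its row in the softmax.

We make the following contributions.

(1) **A Structure Theorem.** Up to an error of order $\epsilon^{1/5}$, ignoring logarithms, only one kind of change to the relative weights of the retained features can go unnoticed: making them depend on the surrogate's own linear score (Theorem 1).

(2) **A Fifth-Root Law.** When the mask is applied inside the softmax, this ambiguity disappears. The optimal stability exponent is then exactly $1/5$, however many rows collide (Theorem 2).

(3) **The Sharp Modulus for AID.** When the mask is applied after the softmax, the optimal dimension-free modulus is $\log\log(1/\epsilon)/\log(1/\epsilon)$. The fifth-root bound survives if the decision boundary is curved (Theorems 3 and 4). Choosing queries actively does not avoid either lower bound (Corollary 1).

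## 2 RELATED WORKS

**Attention as explanation.** Jain and Wallace [8] found empirically that different attention maps can yield similar predictions. Brunner et al. [4] proved non-identifiability when the weights at a single input are free variables. Aïvodji et al. [1] showed how accurate surrogates can be selected to give a misleading account of a model. AID is a self-explaining model in the sense of [2], but its weights at all inputs come from one matrix. Our lower bounds respect this constraint and hold simultaneously at all inputs.

**Recovering attention parameters.** Bhattamishra et al. [3] recover a token-attention head with error linear in the oracle's tolerance. They use sequences of length two, which reduce the softmax to a sigmoid. No such query exists here. Konda [10] determines fibers and sharp Taylor orders for deep token attention, and computes local sensitivities near collapse. We also work with Taylor coefficients, but for a different architecture, and our bounds are uniform over all pairs of parameters.

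**Mixtures.** The surrogate is a softmax-gated mixture in which each expert is zero or a multiple of one coordinate. For over-specified mixtures of general linear experts, Nguyen, Ho and Rinaldo [11] report rates slower than every polynomial. In ordinary finite mixtures the exponent worsens with the number of colliding components [6], in contrast to our constant $1/5$. A rate $\log\log n/\log n$ is known for Gaussian mixtures with many components [13]. We borrow moment matching from that literature, and realize it with Kane's theorem on equal-weight designs [9]. Norm comparisons for exponential sums, like Lemma 2, are classical [5] and have been applied to gates in [12]. We know of no earlier stability bound for AID's rationales.

## 3 METHOD

### 3.1 Definitions and Notations

We consider one target disease and records $x\in X=[-1,1]^m$. Fix a budget $\ell\le m$ and bounds $A\ge1$, $B>0$. Unless stated otherwise, $c$, $C$ and $O(\cdot)$ depend only on $\ell,A,B$, and in particular not on $m$. We write $\mathbf 1_j$ for the $j$th unit vector. For a function $F$ analytic at the origin, $F_r$ is its homogeneous Taylor term of degree $r$.

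**Definition 1 (Surrogate).** A surrogate is a pair $(a,W)$. Its *global rationale* is the support $S$ of $a\in\mathbb R^m$. We require $1\le|S|\le\ell$ and $1/A\le|a_j|\le A$ on $S$. The rows of $W\in\mathbb R^{m\times m}$ satisfy $\|w_i\|_1\le B$. The *local rationale* and the logit are

$$\pi_j(x)=\frac{e^{w_j\cdot x}}{\sum_{i\in T}e^{w_i\cdot x}},\qquad f(x)=|T|\sum_{j\in S}a_jx_j\pi_j(x).$$

The *outer mask* has $T=[m]$. This is AID with its linear-softmax attention, and $b\circ\alpha=ma$ in the notation of [7]. The *inner mask* has $T=S$. The two coincide if no feature is discarded.

The factor $|T|$ makes $W=0$ the logistic regression with score $s=a\cdot x$. We write $f=N/D$, where

$$N=\sum_{j\in S}a_jx_je^{w_j\cdot x},\qquad D=\frac1{|T|}\sum_{i\in T}e^{w_i\cdot x}.$$

Primes always refer to a second surrogate with the same type of mask.

**Definition 2 (Prediction Error).** Let $d=\sup_X|f-f'|$. For a distribution $\mathcal P$ on $X$, let $I$ be the expected KL divergence between the two Bernoulli predictions, which is the quality measure of [7]. The logits are bounded, so $I\asymp\|f-f'\|^2_{L^2(\mathcal P)}$. Call $\mathcal P$ *rich* if it has a density or is uniform on a product grid with $4m^2$ points per axis.

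Two surrogates within $\epsilon/2$ of the same black box have $d\le\epsilon$. The black box need not be a surrogate itself.

**Definition 3 (Rationale Error).** If $S=S'$, let

$$\Delta=\max_{j\in S}\ \sup_{x\in X}\ |\log\pi_j(x)-\log\pi'_j(x)|.$$

Otherwise let $\Delta=\infty$.

**Definition 4 (Curvature).** The decision boundary passes through the origin, where it is tangent to $H=\{x\in X:a\cdot x=0\}$. Let $\chi=\max(\sup_H|f_2|,\sup_H|f_3|)$.

### 3.2 Two Ways to Change a Rationale

**3.2.1 Module I. Cyclic Attention.** Use the inner mask with $S=\{1,2,3\}$ and $a_j=1$ on $S$. Let $w_j\cdot x=ty_j$, where

$$y=(x_2-x_3,\ x_3-x_1,\ x_1-x_2).$$

Then $\sum y_j=\sum x_jy_j=0$ and

$$\sum_jx_jy_j^3=s\,y_1y_2y_3=\frac s3\sum_jy_j^3 .$$

So the expansion of $N-sD=\sum_j(x_j-s/3)e^{ty_j}$ in $t$ has no terms of order $0$, $1$ or $3$. Also $D$ has no term of order $1$. Hence $f=s+(N-sD)/D$ is even in $t$ up to $O(t^5)$. Comparing $t$ with $-t$, and evaluating $\pi_3$ at $x=\mathbf 1_1$, gives

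$$d=O(t^5),\qquad\Delta\ge2t.\tag{1}$$

**3.2.2 Module II. Score-Driven Attention.** Let $w_j=t\lambda_ja$ for $j\in S$. Then $\pi_j/\pi_k=e^{t(\lambda_j-\lambda_k)s}$, so $\lambda$ dictates the ranking of the retained features. With $\xi_j=ta_jx_j$ we have

$$N=s\,R_\lambda(\xi),\qquad R_\lambda(\xi)=1+\sum_{j\in S}\lambda_j\xi_j\int_0^1e^{u\lambda_j\sum_k\xi_k}\,du.\tag{2}$$

Thus $\lambda$ enters only through a factor close to $1$. With the outer mask, the discarded rows can be chosen to reproduce this factor in $D$ almost exactly, and it then cancels.

## 4 THEORETICAL ANALYSIS

There are two questions: (**Q1**) can anything besides these two modules change a rationale more cheaply, and (**Q2**) how far can the second module be pushed? Throughout, $\epsilon$ is below a constant depending on $\ell,A,B$, and

$$\eta=\epsilon\log^6(1/\epsilon),\qquad\psi(\epsilon)=\frac{\log\log(1/\epsilon)}{\log(1/\epsilon)}.$$

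All proofs are in the appendix.

### 4.1 What the Predictions Determine

**Theorem 1.** For either mask, $d\le\epsilon$ implies $S=S'$ and $\|a-a'\|_1=O(\eta)$. Moreover, there are $v\in\mathbb R^m$ and $\lambda\in\mathbb R^S$ such that

$$\|w'_j-w_j-v-\lambda_ja\|_1=O(\eta^{1/5})\qquad\text{for all }j\in S.$$

A common shift $v$ does not affect the ratios $\pi_j/\pi_k$, so this answers **Q1**. The inner mask also eliminates $\lambda$.

**Theorem 2.** For the inner mask:

(a) $d\le\epsilon$ implies $\Delta=O(\eta^{1/5})$.

(b) If $\mathcal P$ is rich and $I$ is small enough, then $\Delta\le CI^{1/10}\le Cd^{1/5}$. Here $C$ and the threshold on $I$ may also depend on $m$ and $\mathcal P$.

(c) For all $m\ge\ell\ge3$, the exponents $1/5$ and $1/10$ cannot be increased.

### 4.2 Outer Mask Analysis

The next two theorems answer **Q2**.

**Theorem 3.** For the outer mask, $d\le\epsilon$ implies

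$$\Delta\le C\min\left\{\psi(\epsilon),\ \eta^{1/5}/\chi\right\}.$$

Furthermore, $\chi=0$ if and only if the retained rows have the form $w_j=v+\lambda_ja$.

**Theorem 4.** Let $\ell\ge2$ and $m\ge\epsilon^{-C/\log\log(1/\epsilon)}$, and let $a$ be as in Definition 1 with support $[\ell]$. There is $t\asymp\psi(\epsilon)$ such that the black box with logit

$$f^\star(x)=(a\cdot x)\prod_{j=1}^{\ell}\left(1-(4\ell t\,a_jx_j)^2\right)$$

has the following property. For **every** $\lambda\in[-1,1]^\ell$, some outer-mask surrogate $(a,W)$ satisfies $\sup_X|f-f^\star|\le\epsilon/2$ and

$$\pi_j(x)/\pi_k(x)=e^{t(\lambda_j-\lambda_k)\,a\cdot x}\qquad(j,k\le\ell).$$

In particular, there are pairs with $d\le\epsilon$ and $\Delta\ge c\,\psi(\epsilon)$.

The loss of stability is already present at moderate dimension.

**Proposition 1.** Let $\ell\ge2$ and $m-\ell\ge K(K+1)/2$ for an integer $K\ge1$. For the outer mask, no bound $\Delta\le C_md^{\gamma}$ with $\gamma>1/(K+1)$ holds for all small $d$.

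**Discussion.** The case study of [7] has $m=1000$ and $\ell=20$. At that size the stability exponent is at most $1/44$, and moving the mask inside the softmax raises it to exactly $1/5$. Theorem 3 shows which models are at risk: those whose decision boundary is nearly a hyperplane.

### 4.3 Active Distillation Analysis

Suppose the black box is itself a surrogate. A learner makes $k$ adaptive queries in $X$, each returning the logit plus independent standard Gaussian noise.

**Corollary 1.** Consider the smallest rationale error that can be guaranteed with probability $2/3$, as $k\to\infty$. For the inner mask and fixed $m\ge\ell\ge3$, it is $\Theta(k^{-1/10})$, with constants that may depend on $m$. For the outer mask with $\ell\ge2$ and $m\ge k^{C/\log\log k}$, it is at least $c\log\log k/\log k$.

## 5 CONCLUSION

Accurate distillation determines AID's global rationale, but in the worst case it determines the local rationale only logarithmically. Masking before normalizing restores a power law, whose exponent $1/5$ is set by a cycle on three features.

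Our lower bounds also apply to binary records, since the predictions agree on all of $X$ and the rationales differ at a unit vector. The upper bounds use real-valued records. We have not determined the exact exponent for the outer mask at fixed $m$, or the effect of sharing $W$ among several diseases.

## 6 APPENDIX

### 6.1 From Predictions to Taylor Coefficients

Subtracting a common vector from all rows changes neither $f$ nor $\pi$. In Sections 6.1–6.4 we therefore center both surrogates, so that $\sum_{i\in T}w_i=0$. Then $\|w_i\|_1\le2B$ and $D_1=0$, and $D\ge1$ on $\mathbb R^m$ by Jensen's inequality. Put

$$G=ND'-N'D=DD'(f-f'),\qquad\|G\|_*=\max_{r\le6}\ \sup_X|G_r|.$$

We have $|G|\le C|f-f'|$ on $X$, and $|G(x)|\le Ce^{C\|x\|_\infty}$ on $\mathbb C^m$. The polynomial inequalities used below can be found in [5].

**Lemma 1.** Let $g$ be entire, with $|g(\zeta)|\le C_1e^{C_1|\zeta|}$ on $\mathbb C$ and $|g|\le\epsilon$ on $[-1,1]$. Let $n$ be the largest integer with $n^n\le1/\epsilon$, so that $n\asymp1/\psi(\epsilon)$. For small $\epsilon$, with $C$ depending on $C_1$:

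(i) $|g^{(r)}(0)|\le C\epsilon\log^6(1/\epsilon)$ for $r\le6$.

(ii) $|g(\zeta)|\le(C\varrho/n)^n$ whenever $|\zeta|\le\varrho$ and $1\le\varrho\le n/C$. For $\varrho=3$ this bound is $\epsilon^{1-o(1)}$.

**Proof.** By Cauchy's estimate, the $r$th Taylor coefficient is at most $C_1(eC_1/r)^r$ in modulus. So the Taylor polynomial $p$ of degree $q$ satisfies $|g-p|\le C_1(eC_1\varrho/q)^q$ for $|\zeta|\le\varrho\le q/(2eC_1)$.

For (i), take $q=\lceil\log(1/\epsilon)\rceil$. Then $|p|\le2\epsilon$ on $[-1,1]$. Bernstein's inequality, applied on nested intervals, gives $|p^{(r)}(0)|\le Cq^r\epsilon$.

For (ii), take $q=n$. Then $|p|\le(C/n)^n$ on $[-1,1]$. By the Bernstein–Walsh inequality, this bound grows by a factor of at most $(3\varrho)^n$ on $|\zeta|\le\varrho$. ∎

Applying (i) to $\zeta\mapsto G(\zeta x)$ for each $x\in X$ shows that $d\le\epsilon$ implies $\|G\|_*=O(\eta)$.

**Lemma 2.** If $\mathcal P$ is rich, then $\|G\|_*\le C_{m,\mathcal P}\sqrt I$.

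**Proof.** $G$ is a combination of at most $2m^2$ terms $x_je^{\mu\cdot x}$. So for each $i$ it solves an equation $p_i(\partial_i)G=0$, where $p_i$ is monic of degree $n=4m^2$ with all roots in $[-4B,4B]$.

A solution of such a system is determined by the data $\partial^\beta G(0)$, $\beta\in\{0,\dots,n-1\}^m$. It depends continuously on these data and on the roots, locally uniformly on $\mathbb C^m$. The solutions whose data have norm one therefore form a compact family.

No member of this family vanishes $\mathcal P$-almost everywhere. For a density this follows from analyticity. For the grid it follows one coordinate at a time, since a nonzero solution of an equation of order $n$ with real characteristic roots has fewer than $n$ real zeros. By compactness and homogeneity, $\|G\|_*\le C_{m,\mathcal P}\|G\|_{L^2(\mathcal P)}$. ∎

### 6.2 Proof of Theorem 1

The main step concerns three features. For a $3\times3$ matrix $U$ with zero diagonal, let $F_U(y)=\sum_{j=1}^3y_je^{(Uy)_j}$.

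**Lemma 3.** Let $U,U'$ have zero diagonal and entries $O(1)$, and let $\Omega=U'-U=(\omega_{jk})$ be antisymmetric. Suppose that

$$F_{U'}=RF_U+E,$$

where $R$ and $E$ are analytic at $0$, $R(0)=1$, and the Taylor coefficients of $E$ through degree six are $O(\eta)$. Then $|\omega_{12}+\omega_{23}+\omega_{31}|=O(\eta^{1/5})$.

**Proof.** Write $F=F_U$, $F'=F_{U'}$ and $s=y_1+y_2+y_3$. Relabel so that $\delta=\max|\omega_{jk}|=|\omega_{12}|$. We may assume $\delta\ge\eta$. Let $\beta=u_{12}+u_{21}=u'_{12}+u'_{21}$.

*Step 1: the product $\beta\delta$ is small.* The coefficients of $(R-1)F=F'-F-E$ through degree six are $O(\delta)$. The leading term of $F$ is $s$, and multiplication by $s$ is injective on polynomials. By induction on the degree, the coefficients of $R-1$ through degree five are $O(\delta)$.

Antisymmetry gives $F'_2=F_2$. Hence $R_1s=-E_2$, and $R_1=O(\eta)$. In degree three,

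$$F'_3-F_3=R_1F_2+R_2s+E_3.$$

At $y=(1,-1,0)$ we have $s=0$ and $F_3=(u_{12}^2-u_{21}^2)/2$. There the left side equals $\beta\omega_{12}$, so

$$|\beta|\delta=O(\eta).\tag{3}$$

*Step 2: eliminating $R$.* Consider

$$\begin{aligned}J&=\partial_3F\,\partial_1F'-\partial_1F\,\partial_3F'\\&=F\,(\partial_3F\,\partial_1R-\partial_1F\,\partial_3R)+\partial_3F\,\partial_1E-\partial_1F\,\partial_3E\end{aligned}$$

on the line $y=(\tau,-\tau,0)$. On this line $F=\tau(e^{-u_{12}\tau}-e^{u_{21}\tau})$ has no constant term and has coefficients $O(|\beta|)$. By Step 1, the coefficients of $J$ through $\tau^5$ are $O(|\beta|\delta+\eta)=O(\eta)$.

By the first expression for $J$, each of these coefficients is a polynomial in $(U,\Omega)$ that vanishes at $\Omega=0$. Its derivative in $u_{21}$, with $\Omega$ fixed, is therefore $O(\delta)$. Replacing $u_{21}$ by $-u_{12}$, with $\Omega$ fixed, changes it by $O(|\beta|\delta)=O(\eta)$. From now on we use only this bound on $J$, so we may assume $\beta=0$.

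*Step 3: three equations.* Put $u=u_{12}$, $p=u_{12}+u_{31}-u_{32}$ and $q=u_{13}-u_{23}$, and define $u',p',q'$ likewise. Then $p'-p=\omega_{12}+\omega_{23}+\omega_{31}$. On the line,

$$\partial_1F=e^{-u\tau}(1+u\tau),\qquad\partial_3F=e^{-u\tau}(e^{p\tau}+q\tau).$$

Consequently,

$$e^{(u+u')\tau}J=(e^{p\tau}+q\tau)(1+u'\tau)-(e^{p'\tau}+q'\tau)(1+u\tau).$$

The coefficients of $\tau^3,\tau^4,\tau^5$ do not involve $q$ or $q'$. With a dot denoting the derivative, they give

$$P(p)-P(p')+u'\dot P(p)-u\dot P(p')=O(\eta)\tag{4}$$

for $P(z)=z^3,z^4,z^5$. So (4) also holds for

$$P(z)=\int_0^z\zeta^2(\zeta-p)(\zeta-p')\,d\zeta,$$

which is a combination of these powers with bounded coefficients. For this $P$, both derivative terms in (4) vanish. With $g=|p'-p|/2$ and $\bar p=(p+p')/2$,

$$|P(p)-P(p')|=\int_{-g}^g(\bar p+z)^2(g^2-z^2)\,dz\ \ge\ \frac{4g^5}{15}.$$

Hence $g^5=O(\eta)$. ∎

**Proof of Theorem 1.** We use only that $\|G\|_*=O(\eta)$ and that $\eta$ is small.

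Since $G_1=(a-a')\cdot x$, we have $\|a-a'\|_1=O(\eta)$. Nonzero coefficients have modulus at least $1/A$, so $S=S'$. Now replace $a'$ by $a$. This leaves the rationales unchanged, and changes $G$ by $O(\eta)$ both in $\|\cdot\|_*$ and uniformly on $X$.

For $j,k\in S$ put

$$h_j=w'_j-w_j,\qquad u_{jk}=\frac{w_{jk}-w_{kk}}{a_k},\qquad\omega_{jk}=u'_{jk}-u_{jk}=\frac{h_{jk}-h_{kk}}{a_k}.$$

We have $G_2=-\sum_{j\in S}a_jx_j\,(h_j\cdot x)$. Evaluate this at $\mathbf 1_j+z$, for all $z\in X$ supported outside $S$, and then at $\mathbf 1_j+\mathbf 1_k$. The result is

$$|h_{jj}|+\sum_{i\notin S}|h_{ji}|=O(\eta),\qquad\omega_{jk}+\omega_{kj}=O(\eta).\tag{5}$$

Now keep three coordinates of $S$, set all others to zero, and put $y_j=a_jx_j$. Then $N=e^LF_U(y)$, where $L=\sum_kw_{kk}x_k$. By the definition of $G$,

$$F_{U'}=e^{L-L'}\frac{D'}D\,F_U-e^{-L'}\frac GD.$$

The last term has coefficients $O(\eta)$ through degree six. By (5), a change of $O(\eta)$ in $U'$ makes $U'-U$ antisymmetric, and this change can be absorbed in the last term. Lemma 3 then yields

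$$\omega_{ij}+\omega_{jk}+\omega_{ki}=O(\eta^{1/5})\qquad(i,j,k\in S).$$

For repeated indices the same bound follows from (5).

Let $\lambda_j=|S|^{-1}\sum_{i\in S}\omega_{ji}$. Averaging over $i$ gives $\omega_{jk}=\lambda_j-\lambda_k+O(\eta^{1/5})$. Set $v_k=-a_k\lambda_k$ for $k\in S$, and $v_k=0$ otherwise. Together with (5), this gives

$$\|h_j-v-\lambda_ja\|_1=O(\eta^{1/5}),\qquad\sum_{j\in S}\lambda_j=O(\eta).\tag{6}$$

Undoing the centering changes only $v$. ∎

### 6.3 Proof of Theorem 2

For the inner mask, centering gives $\sum_{i\in S}h_i=0$. By (5),

$$\lambda_j=-\frac1{|S|}\sum_{i\in S}\frac{h_{ij}-h_{jj}}{a_j}+O(\eta)=O(\eta).$$

So (6) gives $\|h_j\|_1=O(\eta^{1/5})$. Part (a) follows because $\Delta\le2\max_{j\in S}\|h_j\|_1$.

By Lemma 2, the same argument applies with $\sqrt I$ in place of $\eta$, which proves (b). Part (c) follows from (1) and $I\le d^2/8$. ∎

### 6.4 Proof of Theorem 3

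We continue with $a'=a$, so that $\sup_X|G|=O(\eta)$. Let $\sigma=\max_{j\in S}\|h_j\|_1$.

*Step 1: $\Delta=O(\sigma+\sqrt\eta)$.* Fix $x\in X$ and $j\in S$. Regard the identity

$$N(D'-D)=G+(N'-N)D$$

as one between functions of the complex variable $\zeta=x_j$, with the other coordinates fixed. For $|\zeta|\le3$, the right side is $O(\sqrt\eta+\sigma)$ by Lemma 1(ii). Moreover,

$$N=b_j\zeta e^{w_{jj}\zeta}+\sum_{k\in S\setminus\{j\}}b_ke^{w_{kj}\zeta},$$

with bounded parameters and $|b_j|\ge c$. Such functions form a compact family. None is identically zero, so each has a zero-free circle $|\zeta|=r$ with $2\le r\le3$. By compactness, the circle can be chosen so that $|N|\ge c$ on it, with $c$ uniform.

The maximum principle now gives $|D'(x)-D(x)|=O(\sigma+\sqrt\eta)$. The claim follows from $\log\pi_j=w_j\cdot x-\log(mD)$.

*Step 2: $\sigma=O(\psi(\epsilon))$.* Fix distinct $j,k\in S$ and let $\kappa=1/(2A)$. Let $z\in X$ be supported on $\{j,k\}$, with $a_jz_j=\kappa$ and $a_kz_k=-2\kappa$. Then

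$$N(\zeta z)=\kappa\zeta e^{\zeta w_k\cdot z}(e^{\zeta p}-2),\qquad p=(w_j-w_k)\cdot z,$$

and likewise for $N'$. By (5), $p'-p=-\kappa\omega_{jk}+O(\eta)$.

Apply Lemma 1(ii) to $G(\zeta z)$. It provides $n\asymp1/\psi(\epsilon)$ such that, for $\varrho=cn$ with $c$ small, $|G(\zeta z)|\le e^{-n}$ on $|\zeta|\le\varrho$ and $e^{2B\varrho}\le e^{n/2}$.

By symmetry, assume $|p|\ge|p'|$. If $|p|\le1/\varrho$, then $|p'-p|\le2/\varrho$. Otherwise $\zeta=(\log2)/p$ satisfies $c\le|\zeta|\le\varrho$ and $N(\zeta z)=0$. Since $D\ge1$, we get $|N'(\zeta z)|\le e^{-n}$. Hence $|e^{\zeta p'}-2|\le Ce^{-n/2}$, and so $|p'-p|\le Ce^{-n/2}$.

In both cases $\omega_{jk}=O(\psi(\epsilon))$, and (5) completes the step.

*Step 3: $\chi\sigma=O(\eta^{1/5})$.* For polynomials of degree at most three on any compact convex set,

$$\sup|PQ|\ge c\,\sup|P|\,\sup|Q|\tag{7}$$

with an absolute constant. To see this, restrict to the segment joining maximizers of $|P|$ and $|Q|$, and use compactness in one variable.

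Let $\Lambda=\max|\lambda_j|$. By (6), $\sigma=O(\Lambda+\eta^{1/5})$. Since $\chi=O(1)$, we may assume $\Lambda\ge\eta^{1/5}$. From

$$G_3=N_3-N'_3+s(D'_2-D_2)$$

and (7), we obtain $D'_2-D_2=O(\Lambda)$ on $X$.

On $H$, (6) gives $N'=e^{v\cdot x}N+O(\eta^{1/5})$ in each degree up to four. In those degrees, therefore, $G=NQ+O(\eta^{1/5})$, where $Q=D'-e^{v\cdot x}D$. Here $Q_0=0$, $Q_1=-v\cdot x$ and $Q_2=O(\Lambda)$. Also $N_1=0$, $N_2=f_2$ and $N_3=f_3$ on $H$. Degrees three and four give

$$Q_1f_2=O(\eta^{1/5}),\qquad Q_1f_3+Q_2f_2=O(\eta^{1/5})\qquad\text{on }H.$$

The points $(\mathbf 1_j/a_j-\mathbf 1_k/a_k)/A$ lie in $H$. Using them and $\sum\lambda_j=O(\eta)$, we find

$$\sup_H|Q_1|\ge(\max\lambda-\min\lambda)/A\ge\Lambda/(2A).$$

By (7), the first equation gives $\Lambda\sup_H|f_2|=O(\eta^{1/5})$. The second then gives $\Lambda\sup_H|f_3|=O(\eta^{1/5})$. Steps 1–3 together prove the bound on $\Delta$.

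*Step 4: when $\chi$ vanishes.* If $w_j=v+\lambda_ja$ on $S$, then $N=0$ on $H$, so $\chi=0$.

Conversely, let $\chi=0$. Then $N_2$ and $N_3$ vanish on the hyperplane $a\cdot x=0$. At $\mathbf 1_j/a_j-\mathbf 1_k/a_k+z$, with $z$ supported outside $S$,

$$N_2=-u_{jk}-u_{kj}+(w_j-w_k)\cdot z.$$

So $(u_{jk})$ is antisymmetric, and the retained rows agree outside $S$. Next, at $\mathbf 1_i/a_i+\mathbf 1_j/a_j-2\cdot\mathbf 1_k/a_k$, substitution gives $N_3=(u_{ij}+u_{jk}+u_{ki})^2$. Hence $u_{jk}=\lambda_j-\lambda_k$ for some $\lambda$, which is the stated form. ∎

### 6.5 Proof of Theorem 4

We use the following case of Theorem 4 in [9].

**Lemma 4 [Kane].** Let $\mu$ be a Borel probability measure on a box $Y$. Let $V$ be a space of continuous functions on $Y$ with $\mu$-mean zero and finite dimension $M>0$. Put $\Gamma=\sup_{q\in V\setminus\{0\}}\sup q/|\inf q|$. For every integer $n>(M-1)(\Gamma+1)$ there are $n$ points of $Y$, not necessarily distinct, over which every $q\in V$ averages to zero.

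*Step 1: a density that cancels $R_\lambda$.* On $\mathbb R^\ell$, with $\mathbf 1=(1,\dots,1)$, let

$$\rho(z)=(8\ell)^{-\ell}e^{-\|z\|_1/(4\ell)},\qquad\rho_\lambda(z)=\rho(z)-\sum_j\lambda_j\int_0^1\partial_j\rho(z-u\lambda_j\mathbf 1)\,du.$$

Almost everywhere $|\partial_j\rho|=\rho/(4\ell)$, and each shift changes $\rho$ by a factor of at most $e^{1/4}$. Hence $|\rho_\lambda-\rho|\le\rho/2$, and $\rho_\lambda$ is a probability density. For $\|\xi\|_\infty<1/(4\ell)$, integration by parts gives

$$\int e^{z\cdot\xi}\rho_\lambda(z)\,dz=R_\lambda(\xi)\,\Phi(\xi),\qquad\Phi(\xi)=\prod_j\frac1{1-(4\ell\xi_j)^2}.\tag{8}$$

*Step 2: replacing the density by $m$ equally weighted points.* Let $K=\lceil2/\psi(\epsilon)\rceil$. Choose $C_0\ge16\ell$ such that $2r\le e^{r/(8\ell)}$ for all $r\ge C_0$, and let $Y=[-C_0K,C_0K]^\ell$.

We claim that for $m\ge e^{CK}$ there are $z_1,\dots,z_m\in Y$, with $z_j=\lambda_j\mathbf 1$ for $j\le\ell$, such that

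$$\frac1m\sum_ip(z_i)=\int p\,\rho_\lambda\qquad\text{whenever }\deg p\le K.\tag{9}$$

For such polynomials let $\|p\|=\sup_{[-K,K]^\ell}|p|$. Chebyshev's growth bound, on lines through the origin, gives

$$|p(z)|\le(2\|z\|_\infty/K)^K\|p\|\qquad\text{if }\|z\|_\infty\ge K.\tag{10}$$

Outside $Y$ this is at most $e^{\|z\|_1/(8\ell)}\|p\|$. Therefore $\int_{Y^c}|p|\rho_\lambda\le Ce^{-2K}\|p\|$.

Suppose that $p\ge0$ on $Y$. Markov's inequality gives $|\partial_jp|\le K\|p\|$ on $[-K,K]^\ell$. So $p\ge\|p\|/2$ on a subcube of side $1/(2\ell K)$, and on that subcube $\rho_\lambda\ge ce^{-K/4}$. For large $K$,

$$\int p\,\rho_\lambda\ge\left(cK^{-\ell}e^{-K/4}-Ce^{-2K}\right)\|p\|\ge2e^{-K}\|p\|.$$

Define a linear functional on polynomials of degree at most $K$ by

$$\mathcal L(p)=\frac1{m-\ell}\left(m\int p\,\rho_\lambda-\sum_{j\le\ell}p(\lambda_j\mathbf 1)\right).$$

Then $\mathcal L(1)=1$. If $m\ge\ell e^K$, then $\mathcal L(p)\ge e^{-K}\|p\|$ whenever $p\ge0$ on $Y$. By separation, $\mathcal L$ lies in the compact convex hull of the evaluations at points of $Y$. It is thus given by a probability measure on $Y$.

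If $\mathcal L(q)=0$, apply the last bound and (10) to $p=q-\inf_Yq$. This gives

$$\sup_Yq+|\inf_Yq|\le(2eC_0)^K|\inf_Yq|.$$

So Lemma 4 applies with $\Gamma+1\le(2eC_0)^K$ and $M\le(K+1)^\ell$. For $m\ge e^{CK}$ it supplies the remaining $m-\ell$ points, which proves (9).

*Step 3: the surrogate.* Put $t=B/(\ell AC_0K)$ and $\xi=(ta_jx_j)_{j\le\ell}$. Define the rows by $w_i\cdot x=z_i\cdot\xi$. Then $\|w_i\|_1\le B$, and $w_j=t\lambda_ja$ for $j\le\ell$.

By (8) and (9), $D$ and $R_\lambda\Phi$ have the same Taylor terms through degree $K$. On $X$, the remainder of $D$ is at most $\sum_{r>K}B^r/r!$. The function $R_\lambda\Phi$ is holomorphic and bounded by $C$ on the polydisc of radius $1/(8\ell)$, so its remainder is at most $C\sum_{r>K}(8\ell tA)^r$. Both remainders are at most $(C/K)^K$.

Finally, $f=sR_\lambda/D$ by (2), and $f^\star=s/\Phi$. Since $D\ge e^{-B}$ and $\Phi\ge1$ on $X$,

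$$|f-f^\star|=\frac{|s|\,|R_\lambda\Phi-D|}{D\Phi}\le(C/K)^K=\epsilon^{2-o(1)}\le\epsilon/2.$$

Comparing $\lambda=0$ with $\lambda=\mathbf 1_1$ at the record $x=\mathbf 1_1$ gives $\Delta\ge t/(2A)$. ∎

### 6.6 Proofs of Proposition 1 and Corollary 1

**Proof of Proposition 1.** Take $S=[\ell]$ and the same $a$ in both surrogates. Let $\xi=(ta_1x_1,\,ts)$, and identify a point $z\in\mathbb R^2$ with the row defined by $w\cdot x=z\cdot\xi$.

In the first surrogate, all retained points are $0$. Its discarded points include the triangular grid $\{(i,j)\in\mathbb Z_{\ge0}^2:i+j\le K-1\}$, on which no nonzero polynomial of degree below $K$ vanishes. In the second surrogate, move the point of feature 1 to $(0,\lambda)$. Then $N=s$ and $N'=sR$, where $R=1+\lambda\xi_1\int_0^1e^{u\lambda\xi_2}du$.

We seek discarded points for the second surrogate such that $D'=RD$ through degree $K$ in $\xi$. These equations do not involve $t$, and at $\lambda=0$ the original points solve them. Their Jacobian in the discarded points is onto. Otherwise, some nonconstant polynomial of degree at most $K$ would have zero gradient on the whole grid, which is impossible.

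The implicit function theorem gives a solution for some fixed $\lambda\ne0$. As $t\to0$, the rows satisfy the bound $B$, and $d=O_m(t^{K+1})$. Meanwhile $\Delta\ge|\lambda|t/(2A)$. ∎

**Proof of Corollary 1.** For the upper bound, spread the queries evenly over a rich grid and fit a surrogate by least squares to the averaged answers. With probability at least $2/3$, its $L^2$ error on the grid is $O_m(k^{-1/2})$. Now apply Theorem 2(b).

For the lower bounds, take a pair with $d\le k^{-1/2}/2$, from (1) or from Theorem 4. For any adaptive learner, the KL divergence between the two transcripts is at most $kd^2/2\le1/8$. Their total variation distance is therefore at most $1/4$. For one of the two targets, the learner errs by at least $\Delta/2$ with probability at least $3/8>1/3$. ∎
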